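# A short proof of the pointwise rates for the Local Convex Hull density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $n$ independent observations in $\mathbb R^D$ whose density $f$ and support $S$ are both unknown. Aaron and Garrido (2023) estimate $f(x)$ from the convex hull of the observations close to $x$. Their main theorem bounds the pointwise $L^2$ risk inside $S$, where the minimax rate is reached when $D\le 7$, and up to the boundary of $S$. We give a short, self-contained proof, with weaker hypotheses and smaller interior bounds. It rests on one moment inequality for the volume missed by the hull, obtained by cutting a box into $2^D$ parts. We also correct a conditional distribution used in the original proof, and show that the original statement fails in some degenerate cases.

## 1 Introduction

Near the boundary of the support, counting the observations in a ball underestimates the density, because part of the ball carries no mass. Getz and Wilmers (2004) replaced the ball by the convex hull of the observations it contains. Inspired by Baldin and Reiss (2016), Aaron and Garrido (2023) then discarded the observations lying on the boundary of this hull.

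To describe their estimator, let $\mathbb X_n=\{X_1,\dots,X_n\}$ be an iid sample with distribution $\mathbb P_X$ and density $f$. Write $B(x,r)$ for the closed ball, $|\cdot|$ for the volume and $\omega_D$ for the volume of the unit ball, with $\omega_0=1$. Let $C_{x,r}$ be the convex hull of $\mathbb X_n\cap B(x,r)$. Let $N^\partial_{x,r}$ and $N^o_{x,r}$ count the observations on its boundary and in its interior. The estimator is

$$\hat f_{r,A}(x)=\frac{N^o_{x,r}}{(n-N^\partial_{x,r})\,|C_{x,r}|}\;\mathbb I_{|C_{x,r}|\ge A\omega_Dr^D}\;\mathbb I_{N^\partial_{x,r}\le n/2}.$$

The aim of this note is to simplify the proof of its risk bounds, Theorem 1 in Aaron and Garrido (2023). We refer throughout to the first version of that paper and have not seen the 2024 revision. Its later theorems, on uniform convergence and on manifolds, are not treated here.

**The original proof.** Aaron and Garrido show that the hull is rarely small by a covering argument. They control the missed volume with the inequalities of Brunel (2017), which rest on the entropy bound of Bronshtein (1976) for convex bodies. Applying these inequalities takes two more propositions, one on negative moments of the binomial law and one on the oscillation of $\ln f$ along geodesics. For conditioning on the hull they refer to Baldin and Reiss (2016), who use stopping sets.

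**The present proof.** None of these tools is needed. A point can lie outside the hull only if one of $2^D$ small boxes around it is empty. Minkowski's inequality turns this remark into a bound on the moment of order $D+1$ of the missed volume (Lemma 2). This single bound controls the truncation, the variance and the interior bias. The conditional distribution is read off from the indices of the boundary observations. Near $\partial S$, comparing the hull with one inside ball avoids geodesics.

**Earlier ideas.** From Aaron and Garrido we keep the bias–variance splitting, the cancellation of the linear Taylor term over the ball, and the slab between the two rolling balls. The rate in Lemma 2 is known (Brunel (2017)). The use of orthants for random hulls goes back to Bentley et al. (1978). Integrating the probability that a point is missed, estimated in a symmetric region around that point, is the approach of Bárány and Larman (1988) to the first moment. See also Har-Peled (2011) for elementary arguments in the disk. Lemma 1 is a fixed sample size analogue of the Markov property of Poisson hulls (Baldin and Reiss (2016), Last and Molchanov (2022)).

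Section 2 contains the statement and its proof. Appendix A, which the proof does not use, contains the counterexamples.

## 2 Full dimensional context

### 2.1 Main Results

We take $f=0$ outside $S$ and write $L_t=\overline{\{f>t\}}$. All the constants in the following definitions are positive.

**Definition 1.** *A closed set $G$ is $(r_0,\delta)$-ball standard if $G\cap B(x,r)$ contains a ball of radius $\delta r$ whenever $x\in G$ and $r\le r_0$.*

**Definition 2.** *The support satisfies the $R_0$-inside and outside rolling ball condition if each $z\in\partial S$ lies on the boundary of two closed balls of radius $R_0$, one contained in $S$ and the other meeting $S$ only at $z$.*

**Definition 3.** *A distribution belongs to the model $\mathcal M$ if:*

1. *$L_\varepsilon$ is $(r_0,\delta)$-ball standard for all $\varepsilon\in(0,\varepsilon_0)$.*
2. *$f$ is continuous on $S$ and $f\le f^{(0)}_{\max}$.*
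3. *On $\mathring S$, $f$ is positive and $\mathcal C^2$, and its gradient and Hessian satisfy*
$$\|\nabla f\|\le f^{(1)}_{\max},\qquad \|\nabla f\|\,e^{3\|\nabla f\|/f}\le L_{\max},\qquad \|\mathcal H_f\|_{op}\le f^{(2)}_{\max}.$$

This is the model of Aaron and Garrido without their conditions on connectedness and geodesic distances. Introduce

$$h_{x,r}=\sup_{\|y-x\|<r}\|\mathcal H_f(y)\|_{op},\qquad T_n(\lambda)=C_0\,r_n^2\left(\frac{\omega_D\lambda nr_n^D}{2}\right)^{-\frac4{D+1}},$$

where $C_0=648\,D^4\,\omega_D^{4/(D+1)}L_{\max}^{2/3}\,(f^{(0)}_{\max})^{4/3}A^{-2}$. The symbols $o$ and $O$ may depend on $D$, $A$, the sequence $r_n$ and the constants above. Any other dependence is shown by an index.

**Theorem 1.** *Assume that the distribution is in $\mathcal M$, that $r_n\to0$ and $nr_n^D\to\infty$, and that $0<A<\delta^D$.*

1. *For all $x\in\mathring S$,*
$$\mathbb E\big(\hat f_{r_n,A}(x)-f(x)\big)^2\le\left(\frac{f(x)}{\omega_Dnr_n^D}+\frac12h_{x,r_n}^2r_n^4+T_n(f(x))\right)(1+o_x(1)).$$

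2. *For all $t>0$ and all $x\in L_t$ with $B(x,r_n)\subset S$,*
$$\mathbb E\big(\hat f_{r_n,A}(x)-f(x)\big)^2\le\left(\frac{f^{(0)}_{\max}}{\omega_Dnr_n^D}+\frac12(f^{(2)}_{\max})^2r_n^4+T_n(f^{(0)}_{\max})\right)(1+o_t(1)).$$

3. *If $S$ is convex or satisfies the $R_0$-inside and outside rolling ball condition, then for all $t>0$ and all $x$ with $f(x)\ge t$,*
$$\mathbb E\big(\hat f_{r_n,A}(x)-f(x)\big)^2\le\left(\frac{2f^{(0)}_{\max}}{A\omega_Dnr_n^D}+(C'r_n)^2\right)(1+o_t(1)).$$
*Here $C'=f^{(1)}_{\max}$ in the first case and $C'=f^{(1)}_{\max}+\frac{f^{(0)}_{\max}\omega_{D-1}}{AR_0\omega_D}$ in the second.*

The original theorem assumes $nr_n^D/\ln n\to\infty$. Its point 3 has the same conclusion as ours. Its points 1 and 2 contain an additional positive term in $r_n^3$ and lack the factor $\frac12$, and its point 2 has a variance term larger by the factor $2/A$.

The original point 1 is printed for all $x$ with $f(x)>0$, and with $\|\mathcal H_f(x)\|_{op}$ in place of $h_{x,r_n}$. Its proof, like ours, concerns interior points and produces $h_{x,r_n}$ (see Lemma 4 of that paper). Since $h_{x,r_n}\to\|\mathcal H_f(x)\|_{op}$, Theorem 1 gives the printed inequality at every interior point where $\mathcal H_f(x)\ne0$. It gives it at all interior points when $nr_n^{D+4}$ is bounded. Appendix A shows that the printed inequality can fail in each of the two remaining situations, and that $f^{(1)}_{\max}=0$ cannot be allowed in point 3.

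The usual window size gives the announced rates.

**Corollary 1.** *Take $r_n=cn^{-1/(D+4)}$ in Theorem 1. At $x\in\mathring S$, the risk is $O_x(n^{-\frac4{D+4}})$ if $D\le7$ and $O_x(n^{-\frac{2(D+9)}{(D+1)(D+4)}})$ if $D>7$. In the setting of point 3, it is $O_t(n^{-\frac2{D+4}})$.*

### 2.2 Proofs

#### 2.2.1 Notations

Fix $t>0$ and $x$ with $f(x)\ge t$, which covers all $x\in L_t$. We drop indices and write $r$, $B$, $C$, $N^\partial$, $N^o$, $h$ and $\hat f$. Put $v=|B|=\omega_Dr^D$, $N=\#(\mathbb X_n\cap B)$ and $\alpha=2/(D+1)$. The $L^q$ norm of a random variable is $\|\cdot\|_q$. We take $n$ large enough to have $r\le r_0$, $f^{(0)}_{\max}v\le\frac14$, $f^{(1)}_{\max}r\le\frac t2$ and, when relevant, $2r<R_0$.

The proportion of volume and the probability missed by the hull are

$$W=\frac{|B\setminus C|}{v},\qquad U=\mathbb P_X(B\setminus C)\le f^{(0)}_{\max}vW\le\frac14 .$$

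Let $E$ be the event $\{|C|\ge Av,\ N^\partial\le n/2\}$. On $E$, define

$$\bar f=\frac1{|C|}\int_Cf,\qquad\mu=\frac{\bar f}{1-U},\qquad\text{so that}\qquad0\le\mu-\bar f\le2f^{(0)}_{\max}U.\tag{1}$$

The variance and bias terms are $\varepsilon_1=(\hat f-\mu)\mathbb I_E$ and $\varepsilon_2=(\mu-f(x))\mathbb I_E$.

Finally, $f$ is $f^{(1)}_{\max}$-Lipschitz on every convex subset of $S$ with nonempty interior, by the gradient bound and continuity.

#### 2.2.2 Error decomposition and missed volume

**Lemma 1.** *We have*

$$\mathbb E(\hat f-f(x))^2=\mathbb E\varepsilon_1^2+\mathbb E\varepsilon_2^2+f(x)^2\,\mathbb P(E^c)\qquad\text{and}\qquad\mathbb E\varepsilon_1^2\le\mathbb E\left(\frac{\mu\,\mathbb I_E}{(n-N^\partial)|C|}\right).$$

*Proof.* Let $I=\{i:X_i\in\partial C\}$, and let $\mathcal F$ be the $\sigma$-field generated by $I$ and $(X_i)_{i\in I}$. As $C$ is the hull of these points, $C$, $N^\partial$, $E$ and $\varepsilon_2$ are $\mathcal F$-measurable.

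For a fixed set of indices $J$, let $C_J$ be the hull of $(X_j)_{j\in J}$. Then $I=J$ if and only if

$$X_j\in B\cap\partial C_J\ \text{ for all }j\in J\qquad\text{and}\qquad X_i\in\mathring C_J\cup B^c\ \text{ for all }i\notin J,$$

because either side of this equivalence implies $C=C_J$. The first condition involves only $(X_j)_{j\in J}$. Once these points are fixed, the second confines each of the other, independent, observations to one fixed set. Given $\mathcal F$, those $n-N^\partial$ observations are therefore iid with law $\mathbb P_X$ conditioned on $\mathring C\cup B^c$. Since $|\partial C|=0$, this set has probability $1-U$, and

$$N^o\mid\mathcal F\ \sim\ \mathrm{Binom}\left(n-N^\partial,\ \frac{\mathbb P_X(C)}{1-U}\right).\tag{2}$$

On $E$ the success probability equals $\mu|C|$. Hence, on $E$, $\hat f$ has conditional mean $\mu$ and conditional variance at most $\mu/((n-N^\partial)|C|)$. This gives the inequality. It also gives $\mathbb E(\varepsilon_1\mid\mathcal F)=0$, so the three terms of $\hat f-f(x)=\varepsilon_1+\varepsilon_2-f(x)\mathbb I_{E^c}$ are orthogonal. $\square$

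The original proof uses (2) without the denominator $1-U$. The resulting extra bias is included below through (1).

**Lemma 2.** *If $f\ge\lambda>0$ on a ball $B'\subset B$ of radius $\rho$, then*

$$\left\|\frac{|B'\setminus C|}{|B'|}\right\|_{D+1}\le9D^2\,(n\lambda\rho^D)^{-\alpha}.$$

*Proof.* Put $m=n\lambda\rho^D$ and $q=D+1$. After a translation and a dilation, $B'$ is the unit ball and the density is at least $m/n$ on it. Let $y\in B'$ and $s=1-\|y\|$, and choose the axes so that $y=(1-s,0,\dots,0)$. The box

$$y+\left[-\tfrac s{2D},\tfrac s{2D}\right]\times\left[-\sqrt{\tfrac s{2D}},\sqrt{\tfrac s{2D}}\right]^{D-1}$$

lies in $B'$, because $(1-s/2)^2+s/2\le1$. The orthants with apex $y$ cut it into $2^D$ boxes, each of volume $(s/(2D))^{1/\alpha}$.

If $y\notin C$, some closed half-space with $y$ on its boundary is disjoint from $C$. This half-space contains one of the orthants, so one of the $2^D$ boxes contains no observation. Thus

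$$\mathbb P(y\notin C)\le2^D\exp\left(-m\left(\tfrac s{2D}\right)^{1/\alpha}\right).$$

Apply Minkowski's integral inequality to $|B'\setminus C|=\int_{B'}\mathbb I_{y\notin C}\,dy$ and pass to polar coordinates:

$$\begin{aligned}\left\|\frac{|B'\setminus C|}{|B'|}\right\|_q&\le\frac1{\omega_D}\int_{B'}\mathbb P(y\notin C)^{1/q}\,dy\\&\le2D\int_0^\infty\exp\left(-\tfrac mq\left(\tfrac s{2D}\right)^{1/\alpha}\right)ds=4D^2\,\Gamma(1+\alpha)\left(\frac qm\right)^\alpha.\end{aligned}$$

To conclude, note that $\Gamma(1+\alpha)\le1$ and $q^\alpha=q^{2/q}\le e^{2/e}<9/4$. $\square$

When $B\subset S$, we have $|f-f(x)|\le f^{(1)}_{\max}r\le f(x)/2$ on $B$. Taking $B'=B$ then gives

$$\|W\|_2\le9D^2\big(nf(x)r^D/2\big)^{-\alpha}.\tag{3}$$

#### 2.2.3 General bounds on $\mathbb P(E^c)$, $\varepsilon_1$ and $\varepsilon_2$

**Bound on $\mathbb P(E^c)$**

**Lemma 3.** *We have $\mathbb P(E^c)=o_t(1/(nv))$.*

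*Proof.* Let $\lambda=\min(t,\varepsilon_0)/2$. As $x\in L_\lambda$, there is a ball $B'\subset B$ of radius $\delta r$ on which $f\ge\lambda$. If $|C|<Av$, then $|B'\setminus C|/|B'|>1-A\delta^{-D}>0$. By Lemma 2 and Markov's inequality of order $D+1$, this has probability $O_t((nv)^{-2})$.

The mean and the variance of $N$ are at most $n/4$. Chebyshev's inequality gives $\mathbb P(N^\partial>n/2)\le\mathbb P(N>n/2)\le4/n$. $\square$

**Bounds on $\varepsilon_1$**

**Lemma 4.** *We have $\mathbb E\varepsilon_1^2\le\frac{2f^{(0)}_{\max}}{Anv}(1+o(1))$. If $B\subset S$, then $\mathbb E\varepsilon_1^2\le\frac{f(x)}{nv}(1+o_t(1))$.*

*Proof.* We use the inequality of Lemma 1. On $E$, we have $(n-N^\partial)|C|\ge Anv/2$ and, by (1), $\mu\le f^{(0)}_{\max}(1+o(1))$. This proves the first bound.

If $B\subset S$, then on $E$ we have $\mu\le f(x)(1+o_t(1))$ and

$$\frac v{|C|}\cdot\frac n{n-N^\partial}\le\left(1+\frac WA\right)\left(1+\frac{2N}n\right)\le1+\frac WA+\frac{4N}{An}.$$

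The right-hand side has expectation $1+o_t(1)$, by (3) and $\mathbb EN\le nf^{(0)}_{\max}v$. $\square$

**Bounds on $\varepsilon_2$**

**Lemma 5.** *If $B\subset S$, then $\mathbb E\varepsilon_2^2\le\frac12h^2r^4+T_n(f^{(0)}_{\max})+O_t(n^{-2})$.*

*Proof.* Put $g=\|\nabla f(x)\|$. The function $y\mapsto\langle\nabla f(x),y-x\rangle$ has integral zero over $B$, so its integral over $C$ is at most $gr|B\setminus C|$ in absolute value. Taylor's formula and (1) give

$$|\varepsilon_2|\le\tfrac12hr^2+\kappa rW,\qquad\text{where }\ \kappa=g/A+2(f^{(0)}_{\max})^2\omega_Dr^{D-1}.$$

By $(a+b)^2\le2a^2+2b^2$ and (3),

$$\mathbb E\varepsilon_2^2\le\tfrac12h^2r^4+162\,D^4\kappa^2r^2\big(nf(x)r^D/2\big)^{-2\alpha}.$$

If $D=1$, the last term is $O_t(n^{-2})$.

Suppose $D\ge2$. Since $e^{3a}\ge a^2$ for $a\ge0$, the model gives $g^3\le L_{\max}f(x)^2$. Hence $\kappa\le2L_{\max}^{1/3}f(x)^{2/3}/A$ for $n$ large enough, uniformly over $\{f\ge t\}$. With this bound, $f(x)$ appears in the last term with the exponent $\frac43-2\alpha\ge0$. Replacing it by $f^{(0)}_{\max}$ yields $T_n(f^{(0)}_{\max})$. $\square$

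**Lemma 6.** *In the setting of point 3 of Theorem 1, $\|\varepsilon_2\|_2\le C'r+O(r^2+n^{-1/2})$.*

*Proof.* Let $K\subset S$ be a convex set with nonempty interior that contains $x$. We have $|f-f(x)|\le f^{(1)}_{\max}r$ on $C\cap K$, and $|f-f(x)|\le f^{(0)}_{\max}$ everywhere. So, on $E$,

$$|\bar f-f(x)|\le f^{(1)}_{\max}r+f^{(0)}_{\max}\frac{|C\setminus K|}{Av}.\tag{4}$$

Take $K=S$ if $S$ is convex, and $K=B$ if $B\subset S$. In both cases the last term vanishes.

Otherwise, let $z$ be a point of $\partial S$ nearest to $x$, and let $d=\|x-z\|\le r$. Write the outside ball at $z$ as $B(z+R_0\nu,R_0)$, with $\|\nu\|=1$. The inside ball and $B(x,d)$ lie in $S$, so they meet the outside ball only at $z$ and are tangent to it. Hence $x=z-d\nu$, and the inside ball is $K=B(z-R_0\nu,R_0)$, which contains $x$.

Write $y\in B$ as $y=z+s\nu+w$ with $w\perp\nu$, so that $\|w\|\le r$ and $|s|\le2r<R_0$. Put $a=R_0-\sqrt{R_0^2-r^2}$. If $|s|>a$, then $(R_0-|s|)^2+\|w\|^2<R_0^2$. Thus $y\notin S$ when $s>a$, and $y\in K$ when $s<-a$. The observations in $B$ therefore satisfy $s\le a$, and so does their hull. It follows that $C\setminus K\subset\{|s|\le a,\ \|w\|\le r\}$, and

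$$|C\setminus K|\le2a\,\omega_{D-1}r^{D-1}=\frac{\omega_{D-1}r^{D+1}}{R_0}\big(1+O(r^2)\big).$$

In all cases, (1) and (4) now give $\|\varepsilon_2\|_2\le C'r+O(r^3)+2f^{(0)}_{\max}\|U\|_2$.

If $D\ge2$, then $U\le f^{(0)}_{\max}v=O(r^2)$. If $D=1$, we use the symmetry argument of Efron (1965). An extra observation $X_{n+1}$ falls in $B\setminus C$ only if it is the smallest or the largest of those among $X_1,\dots,X_{n+1}$ that lie in $B$. Hence $\mathbb EU^2\le\mathbb EU\le2/(n+1)$. $\square$

#### 2.2.4 Proof of main Theorem and Corollary

**Proof of Theorem 1.** Suppose first that $B\subset S$, and insert Lemmas 3, 4 and 5 in Lemma 1. As $f(x)\ge t$, the variance term absorbs the remainders, which are $o_t(1/(nv))$. We obtain

$$\mathbb E(\hat f-f(x))^2\le\frac{f(x)}{nv}(1+o_t(1))+\frac12h^2r^4+T_n(f^{(0)}_{\max}).$$

Point 2 follows from $f(x)\le f^{(0)}_{\max}$ and $h\le f^{(2)}_{\max}$. For point 1, take $t=f(x)$, and note that $B\subset S$ for large $n$ and that $T_n(f^{(0)}_{\max})\le T_n(f(x))$.

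For point 3, observe that $r^2+n^{-1/2}=o\big(r+(nv)^{-1/2}\big)$. Lemma 6 then gives $\mathbb E\varepsilon_2^2\le(C'r)^2+o\big(r^2+1/(nv)\big)$. Since $C'>0$, Lemmas 1, 3 and 4 conclude the proof. $\square$

**Proof of Corollary 1.** Both $1/(nv)$ and $r^4$ have order $n^{-4/(D+4)}$, while $T_n(f(x))$ has order $n^{-\frac{2(D+9)}{(D+1)(D+4)}}$. The latter is $O(n^{-4/(D+4)})$ exactly when $D\le7$. In point 3, the term in $r^2$ dominates. $\square$

## A Degenerate cases of the original statement

In the three examples, $x=0$ and $r=1/\ln n$, a window allowed by the original theorem. By Lemmas 1 and 3, the risk is at least $\mathbb E\varepsilon_2^2$ and $\mathbb P(E^c)=o((\ln n)^D/n)$. In the first two examples, $D=1$ and $f''(0)=0$, so the printed point 1 would give a risk $O(\ln n/n)$.

1. **A boundary point.** Let $f(y)=\frac12+y$ on $[0,1]$. On $E$, the interval $C\subset[0,r]$ has length at least $2Ar$, so $\varepsilon_2\ge\bar f-f(0)\ge Ar$. The risk is at least of order $(\ln n)^{-2}$.

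2. **A vanishing Hessian with a large window.** Let $f(y)=\frac5{12}(1+y^4)$ on $[-1,1]$. The mean of $y^4$ over an interval of length at least $2Ar$ is at least $(Ar)^4/5$. So $\varepsilon_2\ge(Ar)^4/12$ on $E$, and the risk is at least of order $(\ln n)^{-8}$.

3. **The value $f^{(1)}_{\max}=0$.** Let $D\ge4$, and let $f=1$ on the ball of volume one centered at $0$. Point 3 with $C'=0$ would give a risk $O((\ln n)^D/n)$. However, $\varepsilon_2=U/(1-U)\ge vW$ on $E$. The hull of $n$ uniform points in a ball misses on average a proportion at least $c_Dn^{-\alpha}$ of its volume, with $c_D>0$ (Bárány and Larman (1988)). As $N\le n$, this gives $\mathbb EW\ge c_Dn^{-\alpha}$, whence $\mathbb E\varepsilon_2\ge v\,(c_Dn^{-\alpha}-\mathbb P(E^c))$. The risk is therefore at least of order $(\ln n)^{-2D}n^{-4/(D+1)}$, which is larger than $(\ln n)^D/n$.
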